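# Exact Recovery of Nondegenerate Piecewise Planar Scenes from Twin Samples and Linearly Many Adaptive Depth Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Carlone, Ayaz and Karaman showed that a piecewise linear 2D depth profile can be recovered exactly from a twin sample (a depth and a slope) in each piece. Their geometric condition for exact recovery in 3D requires sampling every edge pixel. We ask: *once every face of a 3D scene holds a twin sample, how many more samples determine the scene?* We assume noiseless measurements, a steerable beam, and a known point and direction on each occluding edge. Let $k$ count these initial markers. Our first contribution is that they leave only $2^{O(k)}$ possible scenes. The second is that $O(k)$ adaptive depth samples recover every nondegenerate scene exactly, whatever the shapes and sizes of its faces. For a continuous scene it is enough that no two faces be coplanar, or that no two edges be collinear. The third is that this bound is optimal, and that without adaptivity the worst case for nondegenerate continuous scenes is $\Theta(k^3)$. The general $O(k)$ algorithm takes exponential time. Our last contribution is two polynomial-time algorithms. One uses $O(k\log k)$ samples on all nondegenerate scenes. The other uses $O(k)$ expected samples on continuous scenes whose faces are convex, pairwise non-coplanar and meet side to side.

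## I. Introduction

A very small robot may carry a single range beam in place of a depth camera. Man-made surroundings consist mostly of planar faces, so one hopes that the number of measurements needed depends on the number of faces and not on the resolution.

Ma et al. [1] proved this for 2D profiles. If both ends are sampled and every linear piece contains two adjacent samples, then two linear programs recover the profile. For depth images, their geometric condition for exact recovery asks for all edge pixels and their neighbors. The edges must then be known in advance, and the number of samples grows with the resolution. They also propose guiding the sampling actively as a direction for future work.

The difficulty in 3D is adjacency. On a line, the order of the samples says which pieces meet. In an image, a point and a plane for each face do not say which faces meet. The $k$ planes have up to order $k^3$ triple intersections, any of which might be a vertex. Bisection among them costs about $\log k$ samples per vertex, and it can step over thin features.

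**Contribution.** We determine the order of the sample complexity of noiseless exact recovery for nondegenerate scenes. Faces may be nonconvex, may have holes, and may be arbitrarily thin. No crease has to be located beforehand.

The first contribution, in Section V-A, is that twin samples leave only a constant number of unknown bits per marker.

The second, in Sections V-B and V-C, is that $O(k)$ adaptive samples acquire these bits and certify the result.

The third, in Section V-D, is a matching lower bound, together with a tight cubic bound for nonadaptive sampling.

The fourth, in Section VI, consists of polynomial-time algorithms. They lose a logarithmic factor in general, and only a constant factor on triangulated terrains with no coplanar faces.

All proofs are in the appendices.

## II. Related Work

**Sparse depth sensing.** Our starting point is the exact 2D result of [1]. Debarre et al. [2] describe the sparsest piecewise linear interpolants in one variable. Wolff et al. [3] use a camera image to guide sampling, and note that three samples are needed for each planar region. In our setting the regions are unknown.

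**Point-normal data.** Rieffel, Kimber and Vaughan [4] show that one point and plane per face determine a convex polyhedron, and that this fails without convexity. Biedl, Durocher and Snoeyink [5] study the corresponding problem for polygons. The two resolutions of a saddle vertex, which we use in Section V-A, also occur in work on straight skeletons [6]. We know of no earlier linear bound on the measurements needed to remove such ambiguities.

**Geometric probing.** Linearly many probes determine a convex polygon [7] or a convex polyhedron in three dimensions [8]. For nonconvex polyhedra, Boissonnat and Yvinec [9] give a quadratic bound, assuming among other things no collinear edges and no coplanar faces. Their probes follow freely chosen paths, return normals, and need no marker on each face. Ours come from one viewpoint and return a depth, so neither model contains the other.

**Techniques.** Our counting theorem resembles the exponential bound on crossing-free graphs [10]. Its proof uses planar separators [11] as they are used in graph compression [12]. Algorithm 1 combines halving [13] with Fredman's idea [14] that each query should either shrink the candidate set or settle part of the answer. Algorithm 3 uses the analysis of randomized incremental constructions [15]–[17].

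## III. Preliminaries and Notation

The field of view is an open rectangle $\Omega\subset\mathbb R^2$. A *plane* is an affine function on $\mathbb R^2$. All implied constants are absolute, and running times count real arithmetic operations.

**Definition 1 (Scene).** A *scene* is a function $f$ on $\Omega$ that is affine on each component of the complement of finitely many segments. Functions that agree almost everywhere are identified.

For a perspective camera viewing a polyhedral environment, inverse depth is such a function.

The *label* of a point is the plane with which $f$ agrees near it. Points outside $\overline\Omega$ have the label $\bot$. The points with no label form a finite union of segments $\Gamma_f$, which contains $\partial\Omega$.

A point of $\Gamma_f$ is a *vertex* unless $\Gamma_f$ coincides with a line near it. The vertices divide $\Gamma_f$ into *edges*, making it a plane graph. The *faces* are the components of $\Omega\setminus\Gamma_f$.

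Every edge has different labels on its two sides. An edge off $\partial\Omega$ is a *crease* if its two planes agree along it, and a *jump* otherwise. Jumps model occlusions, and a scene is continuous when it has none.

**Definition 2 (Type and flag).** The *type* of an edge is its line together with the label on each side. A *flag* consists of a vertex, the direction of an edge leaving it, and the type of that edge.

Thus a flag records how an edge starts, but not its length.

## IV. Problem Formulation

### A. Markers and Samples

**Definition 3 (Markers).** A *twin sample* is a point of a face together with the plane of that face. An *edge marker* is a point in the relative interior of a jump together with its line. A set $\mathcal M$ of such markers *covers* $f$ if every face contains a twin sample and every jump contains an edge marker.

A twin sample amounts to three non-collinear readings in one face. Continuous scenes need no edge markers. Some hypothesis of this kind is unavoidable, since a small pyramid can hide between any finite set of readings.

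We are given a set $\mathcal M$ of $k\ge2$ markers covering an unknown scene $f$. A *depth sample* returns $f(x)$ at a point $x$ of our choice. An *adaptive* algorithm may base each choice on earlier answers.

Let $\mathcal A$ be the arrangement formed by the lines on which two marked planes agree, the lines of the edge markers, and the lines of the four sides of $\Omega$. It has $O(k^4)$ *cells*, *arcs* and *nodes*.

Every scene covered by $\mathcal M$ has a constant label on each cell. The marked planes are strictly ordered on a cell, so one depth sample reveals its label. We call this *reading* the cell. Reading an arc means reading the two cells beside it. The labels near a twin sample are known, and the labels near an edge marker cost two samples.

### B. Nondegenerate Scenes

**Definition 4 (Nondegeneracy).** A scene covered by $\mathcal M$ is *nondegenerate* if **at least one** of the following holds:

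1. no two faces have the same plane, and no two jumps have the same type;
2. no two edges off $\partial\Omega$ have the same type;
3. it is continuous and has the fewest faces among continuous scenes agreeing with the twin samples.

Condition 1 permits collinear creases, and condition 2 permits coplanar faces. Condition 3 permits both, and is a counterpart of the sparsest-profile formulation in [1].

## V. Analysis: Ambiguity, Exact Recovery and Lower Bounds

Table I summarizes the results.

| Scenes | Sampling | Further samples | Time | Result |
|---|---|---|---|---|
| nondegenerate | adaptive | $O(k)$ | $2^{O(k)}$ | Theorem 8 |
| nondegenerate | adaptive | $O(k\log k)$ | polynomial | Theorem 11 |
| continuous, distinct planes, convex faces side to side | adaptive | $O(k)$ expected | polynomial | Theorem 12 |
| continuous, distinct planes | adaptive | $\Omega(k)$ | any | Theorem 10 |
| continuous, distinct planes | nonadaptive | $\Theta(k^3)$ | any | Theorem 10 |

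*Table I. Worst-case cost of exact recovery from $k$ covering markers.*

### A. The Ambiguity Left by the Markers

Twin samples do not determine a 3D scene. Take $P_1=1-x$, $P_2=y-1$, $P_3=1+x$, $P_4=-y-1$, and set

$$
\begin{aligned}
f_0&=\max\{\min(P_1,P_2),\ \min(P_3,P_4)\},\\
f_1&=\min\{\max(P_1,P_4),\ \max(P_2,P_3)\}.
\end{aligned}\tag{1}
$$

On a large square both scenes have four faces, and they differ exactly where $|x|+|y|<2$.

Naming every vertex by its planes describes a scene with $O(k\log k)$ bits. The positions of the markers make the logarithm unnecessary.

**Theorem 5 (Residual ambiguity).** *A set of $k$ markers covers at most $2^{O(k)}$ scenes, and they can be listed in time $2^{O(k)}$.*

The proof is in Appendix B and does not assume nondegeneracy. Faces are connected, so a plane used in a region either has its marker there or can be seen along the boundary of the region. Small regions can therefore use short local names.

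### B. Certifying a Reconstruction

Checking every arc along a proposed edge is too expensive. We show that it is enough to check the ends.

**Definition 6 (Subscene).** We write $g\preceq f$ if the scene $g$ equals $f$ near every marker and every flag of $g$ is a flag of $f$.

**Proposition 7 (Certificate).** *Let $\mathcal M$ cover $f$, and let $g\preceq f$.*

1. *If $f$ is continuous, so is $g$, and either $g=f$ or $g$ has fewer faces than $f$.*
2. *If $f$ is nondegenerate, then $g=f$.*

The proof, in Appendix C, uses Euler's formula to show that a feature missed by $g$ forces an additional face.

### C. Exact Recovery

**Theorem 8 (Exact recovery in 3D).** *Given $k$ markers covering a scene $f$, Algorithm 1 takes $O(k)$ adaptive noiseless depth samples and returns a scene $g\preceq f$ consistent with all of them. If $f$ is nondegenerate, then $g=f$. The algorithm is deterministic and runs in time $2^{O(k)}$.*

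For an arbitrary continuous scene, the output is therefore either the truth or a strictly simpler scene that explains every measurement.

When the faces are not too small, random samples can supply the markers.

**Corollary 9 (Recovery without markers).** *Let $f$ be continuous with no two faces coplanar, and suppose that every face occupies at least a known fraction $\alpha$ of $\Omega$. For $0<\eta<1$, the scene can be recovered exactly, with probability at least $1-\eta$, from $O(\alpha^{-1}\log(2/(\alpha\eta)))$ noiseless depth samples. The time is polynomial in this number.*

Both proofs are in Appendix D.

### D. Lower Bounds

**Theorem 10 (Optimality and the value of adaptivity).** *Consider continuous scenes with no two faces coplanar, covered by $k$ twin samples.*

1. *Some sets of twin samples cover $2^{\Omega(k)}$ such scenes. On these sets, any algorithm that recovers each scene with probability greater than $1/2$ needs a budget of $\Omega(k)$ depth samples.*
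2. *Suppose that the sample positions must be chosen deterministically from the twin samples alone. Then $O(k^3)$ positions always suffice, and $\Omega(k^3)$ are sometimes necessary.*

The proof is in Appendix E.

## VI. Algorithms

Each algorithm starts by obtaining the labels near the markers. The *first arc* of a flag is the arc that leaves its vertex in its direction.

### A. Recovery with Linearly Many Samples

**Algorithm 1 (Test the median).**

1. Let $\mathcal V$ be the set of scenes covered by $\mathcal M$ and consistent with all samples so far.
2. On each cell, let $g$ be the lower median of the members of $\mathcal V$.
3. If every flag of $g$ has been confirmed, return $g$.
4. Otherwise choose an unconfirmed flag of $g$, and a non-parallel flag of $g$ at the same vertex. Read their first arcs.
5. If all readings agree with $g$, mark the chosen flag as confirmed. In either case, go to step 1.

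The median need not belong to $\mathcal V$, and it may have many more than $k$ faces. The analysis counts only the flags that are confirmed.

### B. Polynomial-Time Recovery

The second algorithm maintains a set of known flags of $f$, initially empty. Orient every line. Call a flag *opening* if it points forward and *closing* otherwise. Order the flags of each type along their line, placing a closing flag before an opening flag at the same node.

If the known flags of each type alternate from an opening flag to a closing flag, they pair up into *tentative edges*. The *reference cells* are the cells touching a marker, the cells outside $\Omega$, and the cells beside the first arc of a known flag. Their labels are known.

**Algorithm 2 (Repair conflicts).** Find the first conflict in this list that occurs, use it to discover a new flag as in Appendix F, and repeat.

1. The known flags of some type do not pair up.
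2. A point inside a tentative edge is the vertex of a known flag, or lies inside a non-parallel tentative edge.
3. A component of the complement of the tentative edges contains reference cells with different labels.

When no conflict remains, give each component the label of its reference cells and return the result.

**Theorem 11 (Polynomial-time recovery).** *Given $k$ markers covering $f$, Algorithm 2 takes $O(k\log k)$ depth samples and polynomial time, and returns $g\preceq f$. If $f$ is nondegenerate, then $g=f$.*

### C. Linearly Many Samples in Polynomial Time

Assume now that $f$ is continuous and that its faces are convex and pairwise non-coplanar. Assume also that they meet *side to side*: each side of a face off $\partial\Omega$ is a single edge. The surface itself need not be convex.

Keep one marker $s_A$ for each face $A$, and move it into a cell that touches it. Let $Q_A\supseteq A$ be the open polygon cut from $\Omega$ by the lines of the known edges of $A$. We use two operations.

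A *corner test* goes through the unconfirmed corners of $Q_A$, reading at each a cell of $Q_A$ that touches it. If the cell lies in $A$, the corner is confirmed. Otherwise the test fails, and it returns a point $y$ of that cell such that $[s_A,y]$ avoids all nodes. These choices follow a fixed rule. By convexity, the test fails exactly when $Q_A\ne A$.

A *search* finds the point $p$ where $[s_A,y]$ leaves $A$, and the face $C$ that it enters. This reveals a new edge of $A$. The two-segment path from $s_A$ through $p$ to $s_C$ is the *link* of the search.

**Algorithm 3 (Search near earlier links).** Repeat the following pass.

1. Run a corner test on every face not yet known to be complete. Let $U$ be the set of faces that fail. Stop if $U$ is empty.
2. Visit $U$ in uniformly random order. For each $A$, alternate searches and corner tests until $A$ is complete or 11 searches have been made. Update only $Q_A$.
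3. Record every edge found in this pass for both of its faces.

The searches are guided by earlier links. Let $S$ be the set of faces visited before $A$ in this pass. Let $\mathcal T(S)$ be the vertical decomposition of their links and markers. It is formed by drawing *walls* up and down from each marker and endpoint until they meet a segment. Equal abscissas are separated symbolically, so each trapezoid has at most four neighbors across walls [18, Ch. 6].

If $[s_A,y]$ starts along an existing link, that link gives $p$ and $C$ without sampling. Otherwise let $\tau_0$ be the trapezoid in which it starts. Let $d$ denote distance across walls, and let $n(\tau)$ count the markers of $U$ in $\overline\tau$. For each $C\in U$, give the crossing of $[s_A,y]$ with the line on which the planes of $A$ and $C$ agree the weight

$$
\pi(C)=\sum_{\tau:\ s_C\in\overline\tau}\frac{8^{-d(\tau_0,\tau)}}{2\,n(\tau)}.\tag{2}
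$$

Then find $p$ by weighted bisection, as in Lemma 14.

**Theorem 12 (Convex faces).** *Let $f$ be continuous and covered by $k$ twin samples. Suppose that its faces are convex, pairwise non-coplanar and meet side to side. Then Algorithm 3 always recovers $f$, runs in polynomial time, and takes $O(k)$ depth samples in expectation.*

## VII. Conclusion and Future Work

For nondegenerate scenes, exact recovery from a twin sample in each piece extends from 2D to 3D at a constant further cost per marker. That cost cannot be removed, and attaining it requires adaptive sampling.

Three questions remain open. We do not know whether $O(k)$ samples and polynomial time can be achieved together when faces are nonconvex. We have not determined the adaptive complexity of degenerate scenes. Finally, all our results assume exact measurements, and a stable version under noise would be needed for use on a physical sensor.

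## Appendix A. Some Useful Lemmas

**Lemma 13 (Structure of a scene).** *Let $f$ have $F(f)$ faces, and let $\Gamma_f$ have $c(f)$ components.*

1. *The graph $\Gamma_f$ has no bridge, and every vertex has two non-parallel edges.*
2. *A vertex of degree two is a corner of $\Omega$ or an end of a jump.*
3. *The degrees satisfy*
$$\sum_v(\deg v-2)=2\,(F(f)-c(f)).\tag{3}$$
4. *If $k$ markers cover $f$, then $f$ has at most $6k+8$ flags.*

*Proof.* A bridge would have the same label on both sides. Hence there are no bridges and all degrees are at least two. A point with just two collinear edges is not a vertex. This proves part 1.

The two edges at a vertex of degree two separate the same two labels. If one label is $\bot$, the vertex is a corner. Otherwise one edge is a jump, because distinct planes agree on at most one line. This proves part 2. Part 3 is Euler's formula.

Suppose there are $k_1$ twin samples and $k_2$ edge markers. The sum in (3) is at most $2k_1$, so at most $2k_1$ vertices have degree three or more. At most $2k_2+4$ have degree two. The number of flags is therefore

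$$\sum_v\deg v\le 2k_1+2(2k_1+2k_2+4)\le6k+8.\qquad\blacksquare$$

**Lemma 14 (Weighted bisection).** *Finitely many points on a segment have nonnegative weights with sum at most one. An unknown point $p$ among them has weight $\pi>0$. A test at a point tells whether $p$ is before, at, or after it. Then at most $1+\log_2(1/\pi)$ tests find $p$.*

*Proof.* Test a weighted median of the remaining points. Unless it is $p$, at most half of the weight remains. The remaining weight never falls below $\pi$. ∎

## Appendix B. Proof of Theorem 5

We encode each scene $f$ covered by $\mathcal M$ with $O(k)$ bits, for a decoder that knows $\mathcal M$.

**Names.** Select one marker in each face and one on each jump. The first $k$ bits record the selection. The *symbols* are the selected markers and the four sides of $\Omega$.

Extend $\Gamma_f$ to a triangulation of $\overline\Omega$ with the same vertices. By Lemma 13 it has $O(k)$ triangles. Its dual graph, in which triangles sharing a side are adjacent, is planar. The triangles of each face form a connected subgraph.

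Name a crease by the markers of its two faces. Name a jump by its marker, written twice, and a boundary edge by its side of $\Omega$, written twice. In each case the name determines the line.

Fix one name for each vertex, consisting of the names of two non-parallel edges at it. Name a triangle by the marker of its face and the names of its three vertices. These 13 symbols determine the triangle and its plane.

**Local alphabets.** We write the triangles in stages. A *piece* is a component of the dual graph after the written triangles are deleted. The pieces correspond to the components of $\Omega$ minus the closed written triangles, so the decoder knows the region occupied by each piece.

For a piece $R$ with $n$ triangles, let $X(R)$ consist of:

- the four sides of $\Omega$;
- the selected markers lying in the closed triangles of $R$;
- the symbols in the names of written triangles that share a side with $R$.

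The decoder can compute $X(R)$. A closed triangle contains at most one selected twin sample and three selected edge markers. Hence $|X(R)|\le4+4n+39n\le47n$.

We claim that the name of every triangle of $R$ uses only symbols in $X(R)$.

First consider a face with a triangle in $R$. If all its triangles lie in $R$, its marker lies in one of them. Otherwise, by connectedness, one of its triangles is written and shares a side with $R$. In both cases its marker belongs to $X(R)$.

Next consider a vertex $v$ of a triangle of $R$. The triangles around $v$ form a path or a cycle in the dual graph. If they do not all lie in $R$, one of them is written and shares a side with $R$, and its name contains the name of $v$. If they all lie in $R$, every face at $v$ has a triangle in $R$, and every jump at $v$ is a side of a triangle of $R$. The markers of these faces and jumps belong to $X(R)$. This proves the claim.

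**The code.** The separator theorem [11] states that a planar graph on $n$ nodes has a set of at most $2\sqrt{2n}$ nodes whose removal leaves components of size at most $2n/3$.

Take the first piece $R$ in a fixed geometric order, and choose such a set in it. Write the names of its triangles in the alphabet $X(R)$, following each by a bit that says whether another comes next. Repeat until all triangles are written. The decoder recovers $f$.

A piece of size $n$ costs $O(\sqrt n\log(47n))=O(n^{3/4})$ bits. Charge $O(n^{-1/4})$ to each of its triangles. The sizes of the successive pieces containing a given triangle shrink by a factor of at least $3/2$. Its total charge is thus

$$O\Big(\sum_{j\ge0}(3/2)^{-j/4}\Big)=O(1).$$

The code has $O(k)$ bits. To list the scenes, decode every string up to this length, and discard duplicates and outputs that are not scenes covered by $\mathcal M$. ∎

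## Appendix C. Proof of Proposition 7

**Claim.** *If $g\preceq f$, $g\neq f$, and every jump of $f$ is an edge of $g$, then $F(g)<F(f)$.*

Every vertex of $g$ is a vertex of $f$, with at least the same degree. Call the other vertices of $f$ *new*. By Lemma 13(2), new vertices have degree at least three.

Define the *gain* of a vertex of $g$ as $\deg_f v-\deg_g v$, and the gain of a new vertex as $\deg_fv-2$. All gains are nonnegative. By (3), their sum is

$$2\,(F(f)-F(g))-2\,(c(f)-c(g)).\tag{4}$$

Call a component $K$ of $\Gamma_g$ *intact* if it is also a component of $\Gamma_f$, with the same vertices and edges. We show that any other component carries a total gain of at least two.

Suppose that some edge $uv$ of $K$ is not an edge of $f$. Its two flags are flags of $f$, so edges of $f$ of the same type leave $u$ and $v$ along it. They end at new vertices inside the segment $uv$.

If these vertices are distinct, each has gain at least one. If they coincide, that vertex has two opposite edges of the same type, and a further edge on one side of their line. Going around the vertex on that side, the label returns to its initial value. There are therefore at least two further edges, and the gain is at least two.

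Suppose instead that all edges of $K$ are edges of $f$. Since $K$ is not intact, $f$ has an additional flag at a vertex of $K$. If there were only one such flag, its edge would be a bridge. So the gain is again at least two.

Let $t$ components of $\Gamma_g$ fail to be intact. They are disjoint, so (4) is at least $2t$.

The graph $\Gamma_f$ has a component besides the intact ones. For $t>0$ this holds because it contains all vertices of $g$. For $t=0$ it holds because otherwise $f$ and $g$ would have the same edges and labels. Hence $c(f)\ge c(g)-t+1$, and

$$F(f)-F(g)\ge t+c(f)-c(g)\ge1.$$

This proves the claim.

**Part 1.** Every edge of $g$ has the type of an edge of $f$, so $g$ has no jumps. The claim now applies.

**Part 2.** Under condition 3 of Definition 4, the conclusion follows from part 1.

Under condition 1, let $e$ be a jump of $f$. Since $g=f$ near its marker, $g$ has an edge of the same type. Both flags of that edge are flags of $f$. As $e$ is the only edge of $f$ of this type, the two edges coincide. Moreover $g$ uses every marked plane, so $F(g)\ge F(f)$. The claim gives $g=f$.

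Under condition 2, the same argument about flags shows that every edge of $g$ off $\partial\Omega$ is an edge of $f$. Each face of $f$ thus lies in a face of $g$, and its twin sample shows that their planes agree. ∎

## Appendix D. Proofs of Theorem 8 and Corollary 9

**Theorem 8.** The marked planes are strictly ordered on each cell, so the median $g$ equals one of them there. It is therefore a scene whose vertices are nodes of $\mathcal A$. The second flag in step 4 exists by Lemma 13(1). Each round takes at most four samples.

Suppose a reading differs from $g$. It is strictly above or strictly below the median, so at most half of $\mathcal V$ survives. Since $f$ always survives, Theorem 5 bounds the number of such rounds by $O(k)$.

Suppose all readings agree with $g$. Then two non-parallel arcs at the chosen node lie in $\Gamma_f$, so that node is a vertex of $f$. The chosen flag is consequently a flag of $f$. By Lemma 13 there are at most $6k+8$ such rounds.

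At termination, every flag of $g$ is a flag of $f$. All members of $\mathcal V$ agree with $f$ near the markers and at the samples, so their median does too. Thus $g\preceq f$, and Proposition 7 applies. The time bound follows from Theorem 5. ∎

**Corollary 9.** Draw four groups of $\lceil\alpha^{-1}\ln(4/(\alpha\eta))\rceil$ independent uniform samples. There are at most $1/\alpha$ faces. By a union bound, with probability at least $1-\eta$ every group meets every face.

Almost surely, four samples are coplanar only when they come from one face. To see this, let their faces have planes $\ell_1,\dots,\ell_4$. Coplanarity is the vanishing of the determinant with rows $(1,x_i,\ell_i(x_i))$, which is a polynomial in the positions $x_i\in\mathbb R^2$.

If this polynomial vanishes identically, the plane through the first three lifted points equals $\ell_4$ for all non-collinear $x_1,x_2,x_3$. This forces $\ell_1=\ell_2=\ell_3=\ell_4$. Otherwise its zero set has measure zero.

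The coplanar quadruples therefore give a twin sample in each face. Keep one per plane and apply Theorem 11 with $k=O(1/\alpha)$. ∎

## Appendix E. Proof of Theorem 10

**An ambiguous pair.** Let $0<\delta<1$, let $n_1,n_2,n_3$ be integers, and put $n_4=n_1+n_3-n_2$. Define $f_0,f_1$ by (1), using

$$P_1=n_1+\delta-x,\quad P_2=n_2+y,\quad P_3=\frac{n_3+x}{\sqrt2},\quad P_4=\frac{n_4-y}{\sqrt2}.$$

These planes satisfy

$$(P_1-P_2)+\sqrt2\,(P_3-P_4)=\delta.\tag{5}$$

The functions $f_0\le f_1$ are the max–min and min–max of the matrix with rows $(P_1,P_2)$ and $(P_4,P_3)$. They differ exactly where both entries of one diagonal exceed both entries of the other. By (5), this is the set

$$D=\{\min(P_1,P_3)>\max(P_2,P_4)\}.$$

The set $D$ contains the point where $P_1=P_3$ and $P_2=P_4$. On $D$, equation (5) forces all four values to lie within $2\delta$ of one another. Hence $D$ lies within $O(\delta)$ of

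$$q=(n_1-\zeta,\ \zeta-n_2),\qquad \zeta=\frac{n_1+n_3}{1+\sqrt2}.\tag{6}$$

In a sufficiently large square, each plane gives exactly one face of each scene. For example, up to a null set, $f_0=P_1$ on

$$\{P_3<P_1<P_2\}\cup\{P_4<P_1<P_2\}.$$

These two convex sets overlap far out in the quadrant $x<0<y$, where $P_1,P_2$ exceed $P_3,P_4$ and occur in either order. The other seven cases follow in the same way from the four quadrants.

Both scenes equal $P_1$ on the wedge $\{P_4<P_1<P_2\}$, which opens around the positive $y$-direction. The corresponding wedges for $P_2,P_3,P_4$ open around the other three axis directions. Markers placed in these wedges cover both scenes.

**Part 1.** Put $j$ disjoint scaled copies of such a square inside $\Omega$, and add a generic affine function to each. Triangulate the remaining region with $O(j)$ triangles and interpolate the boundary values. Then raise the centroid of each triangle by a generic amount, splitting it into three faces.

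Choosing $f_0$ or $f_1$ in each copy gives $2^j$ continuous scenes with no coplanar faces. The same $O(j)$ markers cover them all.

Choose one of these scenes uniformly. A deterministic algorithm with fewer than $j$ samples misses some copy of $D$, and switching that copy changes none of its answers. It succeeds with probability at most $1/2$. Averaging gives the same bound for randomized algorithms.

**Part 2, upper bound.** The marked planes divide $\Omega\times\mathbb R$ into $O(k^3)$ open convex chambers. The graph of $f$ avoids them. By continuity, each chamber lies wholly above or wholly below the graph. One sample whose vertical line meets the chamber decides which. These answers determine $f$.

**Part 2, lower bound.** We first build a patch whose markers do not reveal which of several parallel planes surrounds it.

Let $H\subset(-M,M)$ be finite. Let $S(x)$ be a continuous nondecreasing staircase, equal to $-M$ for $x\le-1$ and to $M$ for $x\ge1$. It has a flat step at each height in $H$, with affine ramps between the steps. Put $W=M(3-\max(|x|,|y|))$. For $h\in H$, define

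$$
\sigma_h=\begin{cases}\min(S,\max(h,W))&\text{where }S\ge h,\\ \max(S,\min(h,-W))&\text{where }S\le h.\end{cases}
$$

This function is continuous. It equals $S$ on $[-2,2]^2$ and equals $h$ outside $[-4,4]^2$. Its faces are as follows.

- A step or ramp above $h$ appears on its strip intersected with $\{W>S\}$. This set is convex. The steps and ramps below $h$ are symmetric.
- The plane $h$ appears on a connected set, since each of its points reaches the outside by increasing $|y|$.
- The facets of $W$ appear where $h<W<S$. The left facet never appears, and the right facet appears on a trapezoid. Each of the other two appears on a connected set, since its points can move horizontally to a segment on $x=3/2$.
- The facets of $-W$ are symmetric to those of $W$.

Place a marker for each step and ramp inside $(-2,2)^2$. Mark each visible facet of $W$ at a point with $x>1$ and $\max H<W<M$. Mark the facets of $-W$ symmetrically. These $O(|H|)$ markers cover every $\sigma_h$, and each plane gives one face.

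Now let $(n_1,n_2,n_3)$ range over $\{1,\dots,m\}^3$. The constant term of each $P_i$ takes $O(m)$ values, forming a set $H_i$. Far out along each half-axis there is a square of side 10 that lies in the corresponding wedge for every triple. Take $\Omega$ large enough for all triples, rescaling at the end.

In the square belonging to $P_i$, replace its constant term $h$ by a translated patch $\sigma_h$ built from $H_i$. Choose $M$ and the ramp slopes generically, so that different patches use different planes. We obtain $m^3$ pairs of continuous scenes with no coplanar faces, all covered by the same $O(m)$ markers.

Since $\sqrt2$ is irrational, the points (6) are distinct for distinct triples. For small $\delta$, the $m^3$ sets $D$ are therefore disjoint. The scenes of a pair differ only on their set $D$, so a nonadaptive sample set must meet all of them. ∎

## Appendix F. Proof of Theorem 11

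**Closing an edge.** Let an arc $a$ lie on an edge of $f$ of type $\theta$. Let $w$ be a known vertex of $f$ further along its line, or the point at infinity. We can find a closing flag of type $\theta$ between $a$ and $w$, possibly at $w$, with $O(\log k)$ samples.

Read the arc just before $w$. If it has type $\theta$, then $w$ is finite, because unbounded arcs have $\bot$ on both sides. The flag is then at $w$. Otherwise, bisection gives two consecutive arcs, the first of type $\theta$ and the second not. Their common node carries the flag. Opening flags are found symmetrically.

We show that each conflict yields a new flag at a cost of $O(\log k)$ samples.

**Conflict 1.** Up to reversing the line, some known opening flag is followed in its type by another opening flag or by nothing. Close its edge before that next flag, or before infinity. The flag found is new.

**Conflict 2.** Read the arcs at the point along the one or two tentative edges passing through it. If an arc does not have the type of its tentative edge, bisect between it and the first arc of that edge. This gives a flag of that type strictly inside the tentative edge, which is new. Otherwise the point is a vertex of $f$, and the arcs just read give new flags there.

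If conflicts 1 and 2 are absent, tentative edges meet only at endpoints. In particular, two overlapping collinear ones would have the same endpoints, hence the same first arc and type, and would be identical.

**Conflict 3.** Join the two reference cells by a simple path of adjacent cells within the component. The path has length $O(k^4)$. Bisection finds an arc with different labels on its sides that lies on no tentative edge.

The next known flag of its type is opening or does not exist, since otherwise the arc would lie on a tentative edge. Closing the edge before that flag, or before infinity, gives a new flag.

By Lemma 13, the algorithm stops after $O(k)$ repairs and $O(k\log k)$ samples. All operations on $\mathcal A$ take polynomial time.

**The output.** Every final component borders a tentative edge, so it contains a reference cell beside the first arc of that edge. Its label is therefore well defined, and each tentative edge has the labels of its type on its two sides.

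Tentative edges with the label $\bot$ lie on $\partial\Omega$. All outside cells are reference cells, and $\Omega$ is connected and contains a twin sample. Hence $\bot$ is assigned exactly outside $\Omega$.

The output is thus a scene $g$, and $\Gamma_g$ is the union of the tentative edges. Its flags are known flags, and it equals $f$ near the markers. So $g\preceq f$, and Proposition 7 completes the proof. ∎

## Appendix G. Proof of Theorem 12

**Progress.** A face belongs to $U$ exactly when it has an unknown edge off $\partial\Omega$. Such an edge is unknown to both of its faces, so it joins two members of $U$.

These adjacencies form a simple planar graph, whose average degree is below six. At least half of the faces in $U$ therefore have at most 11 unknown edges, and they are completed in the pass. Hence the algorithm recovers $f$, and the sizes of the sets $U$ sum to at most $2k$.

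A confirmed corner of $Q_A$ is a corner of $A$, so confirmations cost $O(k)$ samples in total. Failed corner tests cost $O(|U|)$ further samples per pass. It remains to show that the searches of a pass cost $O(|U|)$ samples in expectation.

**The cost of a search.** Condition on the start of the pass. Each face uses only its own discoveries during step 2, so its links do not depend on the visiting order.

Each segment of a link joins the marker of a convex face to its boundary. Any two such segments are therefore equal or meet only at endpoints. If two links share their middle point, they coincide.

Call a link *new* if it is absent from $\mathcal T(S)$ when its search is made. Only new links cost samples. A new link meets the segments of $\mathcal T(S)$ at most at its two ends.

Suppose that it crosses $w$ walls and ends in the trapezoid $\tau$. Then $s_C\in\overline\tau$ and $d(\tau_0,\tau)\le w$. At most $4^d$ trapezoids lie at distance $d$ from $\tau_0$, so the weights (2) sum to at most one.

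Since $A$ is convex, reading the cells just before and after a candidate point gives the three-way test of Lemma 14. The search therefore takes

$$O\big(1+w+\log n(\tau)\big)\tag{7}$$

samples. We bound the last two terms in expectation.

**Walls.** A face $B\in U$ contributes at most 22 segments and 23 points. Fix one of these points and a vertical ray from it. List the faces $A_1,A_2,\dots$ whose links the ray crosses, in order of first crossing, breaking ties arbitrarily.

Suppose the wall contributed by $B$ on this ray crosses a new link of $A_j$. Then $B$ was visited before $A_j$. Also, none of $A_1,\dots,A_{j-1}$ was visited before $A_j$, since its link would have stopped the wall.

This event is impossible if $B$ is among $A_1,\dots,A_j$. Otherwise it has probability at most $1/(j(j+1))$. Each $A_j$ has at most 22 crossings with the ray, and $\sum_j1/(j(j+1))\le1$. Summing over all rays, the expected total of $w$ is $O(|U|)$.

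**Markers.** Generate the order by independent uniform visiting times in $[0,1]$. Fix a search made by $A$, and condition on $A$ having time $t$. Every other member of $U$ then belongs to $S$ independently with probability $t$.

There are finitely many possible sets $S$. We can therefore fix a point $q$ near the end of the link, off all possible segments and walls, that lies in its last trapezoid whenever the link is new. Let $\tau(S)$ be the trapezoid containing $q$. For each $B\ne A$,

$$
\begin{aligned}
&t\,\Pr[B\notin S,\ \tau(S\cup\{B\})\ne\tau(S)]\\
&\qquad=(1-t)\Pr[B\in S,\ \tau(S\setminus\{B\})\ne\tau(S)].
\end{aligned}
$$

This is the identity behind the sampling lemma of [17].

A trapezoid is determined by at most two segments and two points. So there are at most four members of $S$ whose removal changes it. Summing over $B$, the expected number of unvisited faces $B\neq A$ whose insertion changes $\tau(S)$ is at most $4/t$.

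Every $B\ne A$ whose marker lies in the interior of $\tau(S)$ is such a face. At most two markers lie on its boundary. Hence

$$\mathbb E[n(\tau(S))\mid t]\le3+4/t.$$

By Jensen's inequality,

$$\mathbb E\log\big(1+n(\tau(S))\big)\le\int_0^1\log(4+4/t)\,dt=O(1).$$

There are at most $11|U|$ searches, so (7) sums to $O(|U|)$ in expectation. Summing over the passes gives $O(k)$. The arrangement, the decompositions and the weights can all be computed in polynomial time. ∎
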